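# Hidden concavity and critical behavior in the replica-symmetric theory of quantum $K$-Satisfiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the zero-temperature replica-symmetric equations for random $K$-Satisfiability, $K\ge3$, in the form derived by Knysh and Smelyanskiy for a weak transverse field $\Gamma$ in the static approximation. At $\Gamma=0$ these are the Monasson–Zecchina equations. We show that the free energy is a concave functional of the quantile function of the fields. It has a unique maximizer, which is also the solution selected by infinitesimal random fields. We prove that the classical transition is continuous, with energy of order $\epsilon\,(K-1)^{\log^*(1/\epsilon)}/\ln(1/\epsilon)$ at a small distance $\epsilon$ above threshold, where $\log^*$ is the iterated logarithm. A weak field rounds it over a window of width $\Gamma^2$, up to an explicit logarithmic factor. The field does not make the free energy analytic, however. When $1/\Gamma$ is a large integer there is a singularity at a finite distance below the classical threshold, where the fields cease to be multiples of $\Gamma/2$. All results concern these mean-field equations, not the exact ground state.

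## I. Introduction

The mean-field theory of a dilute spin glass is an equation for a probability distribution of local fields. At zero temperature it usually has many solutions, and the predicted phase diagram depends on which one is chosen. We consider this problem for random $K$-SAT with $\gamma N$ clauses in a transverse field,

$$\hat H=\mathcal H_{\rm cl}(\hat\sigma^z_1,\dots,\hat\sigma^z_N)-\Gamma\sum_i\hat\sigma_i^x ,\tag{1}$$

where $\mathcal H_{\rm cl}$ is twice the number of violated clauses.

For $\Gamma=0$, Monasson and Zecchina [1] found a family of replica-symmetric (RS) solutions supported on finer and finer grids, and predicted a first-order transition for $K\ge3$. Knysh and Smelyanskiy [2] argued that the RS transition is continuous. They traced it to a scale-invariant solution with a tail $e^{-\mu(h)|h|}$, where the slowly growing function $\mu$ was left undetermined. They also derived equations for small $\Gamma>0$. Their numerical solutions for $K=3$ showed a first-order transition at small positive temperature, but only a crossover in a transverse field. They conjectured a crossover width $\Gamma^{1/z}$, and their data suggested $z=1$.

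Rigorous work has taken other directions. The classical RS functional is known to bound the true free energy [3,4], and the classical RS equation has a unique solution at high temperature or low connectivity [5]. The true satisfiability threshold is described by replica symmetry breaking [6,7]. To our knowledge, the zero-temperature RS problem for $K\ge3$ has not been solved near its own threshold, even at $\Gamma=0$.

We ask whether there is a structural reason for the absence of a first-order transition in the equations of Ref. [2], and whether it excludes other transitions too. The reason is that these equations are the stationarity conditions of a concave maximization problem. Concavity excludes first-order transitions and yields the critical laws. It also reveals a continuous transition that was not seen in Ref. [2].

Concavity in the quantile function is an instance of McCann's displacement convexity [8], which has been applied to spatially coupled recursions [9]. Scale-invariant solutions of sum-and-minimum equations with positive summands were constructed in Ref. [10], and peakedness comparisons were used for a signed recursion in Ref. [11].

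Section II gives the equations and states the results. Section III proves concavity and uniqueness. The scale-invariant solution is constructed in Sec. IV and used in Sec. V to analyze the critical region. Section VI treats the new transition. Two tail estimates are proved in the Appendix.

## II. The replica-symmetric equations and statement of results

Throughout, $K\ge3$, $m=K-1$ and $0\le\Gamma\le1/2$. Angle brackets denote averages, $\langle X;\mathcal A\rangle=\langle X1_{\mathcal A}\rangle$, and $x_+=\max(x,0)$.

Let $\eta$ be a random variable in $[0,1]$. A spin receives a Poisson number of *messages* $u_k$, with mean $K\gamma$. Each is the minimum of $m$ independent copies of $\eta$ and carries an independent fair sign $J_k$. Define

$$h=\sum_kJ_ku_k,\qquad \bar h=\sum_k\min(u_k,1-u_k),\qquad \mathcal L=\max(|h|,\Gamma-\bar h),\tag{2}$$

$$\hat\eta=\min(1,h_+)+\tfrac12(\Gamma-\bar h-|h|)_+-\tfrac12(\Gamma-\bar h-|h-1|)_+ .\tag{3}$$

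The law of $\eta$ is a *solution* if $\hat\eta$ has the same law. These are the equations of Sec. IV of Ref. [2] (Quantum Model AB), which we take as our definition of the model. From (3),

$$\min(h_+,\tfrac12)\le\hat\eta\le\max(h,\Gamma).\tag{4}$$

The energies of the spin at magnetization $\pm1$ and $0$ are

$$E_\pm=\sum_k(1\mp J_k)u_k,\qquad E_0=\sum_k\min(2u_k,1)-\Gamma .\tag{5}$$

Their minimum is $E_{\min}=\sum_ku_k-\mathcal L$, and

$$2\hat\eta=\min(E_++2,\;E_0+1,\;E_-)-E_{\min}.\tag{6}$$

To check (6), subtract $\sum u_k$ from the three energies and use $\min(2-h,h)=1-|h-1|$. The free energy is

$$\mathcal F=\langle E_{\min}\rangle-2m\gamma\,\langle\min(\eta_1,\dots,\eta_K)\rangle .\tag{7}$$

This is the Bethe form of the functional of Ref. [2], and the two agree on solutions. Let $F(\gamma,\Gamma)$ be the supremum of (7) over all laws on $[0,1]$.

**Result 1.** *For every $\gamma>0$, the functional (7) has exactly one maximizer. It is a solution, it depends continuously on $\gamma$, and $F$ is continuously differentiable in $\gamma$. If independent variables uniform on $[0,\zeta]$ are added to the three energies in (6), the perturbed equation has solutions, and all of them converge to this maximizer as $\zeta\to0$.*

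The last statement justifies choosing the maximum when $\Gamma>0$. From now on $\Delta=\langle|h|\rangle$ is evaluated at the maximizer. Let $\log^*x$ be the number of applications of $\ln$ needed to bring $x$ to a value at most 1, and put

$$\mu(x)=m^{\log^*x},\qquad \ell(y)=\frac{\mu(1/y)}{\ln(1/y)}.\tag{8}$$

We write $\asymp$ for equality up to positive factors bounded in terms of $K$.

**Result 2.** *There is $\gamma_c\in(0,\infty)$ such that $F(\gamma,0)=0$ for $\gamma\le\gamma_c$ and $F(\gamma,0)>0$ otherwise. Let $\epsilon=\gamma-\gamma_c$. For sufficiently small $|\epsilon|$ and $\Gamma$,*

$$F(\gamma,0)\asymp\epsilon\,\ell(\epsilon),\qquad \Delta\asymp\ell(\epsilon+\Gamma)\qquad(\epsilon>0,\ \Gamma\ge0),\tag{9}$$

$$\Delta\asymp\min\big(\Gamma|\epsilon|^{-1/2},\ \ell(\Gamma)\big)\qquad(\epsilon\le0,\ \Gamma>0).\tag{10}$$

It follows that the shortest interval of connectivities near $\gamma_c$ over which $\Delta$ changes by a fixed large factor has length of order $\Gamma^2/\ell(\Gamma)^2$. With the width defined in this way, $z=1/2$.

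Call a law *locked* if it is supported on multiples of $\Gamma/2$.

**Result 3.** *There is $\epsilon_1=\epsilon_1(K)>0$ with the following property. If $1/\Gamma$ is a sufficiently large integer, the maximizer is locked for $\gamma\le1/(Km)$ and is not locked for $\gamma_c-\epsilon_1\le\gamma\le\gamma_c$. Moreover, $F(\cdot,\Gamma)$ fails to be real analytic at a point $\gamma_u\in[1/(Km),\gamma_c-\epsilon_1]$.*

## III. Concavity of the free energy functional

### A. Quantile representation

Fix $D>K\gamma$. Let $\{s_k\}$ be a Poisson process of unit rate on $(0,D)$, with independent fair signs $J_k$. We shall use Mecke's formula [12]: the mean of a sum over the points equals the integral over $s$ of the mean summand, computed with an extra point inserted at $s$.

A *profile* is a measurable function $u:(0,D)\to[0,1]$. It defines messages $u_k=u(s_k)$. Let $G(x)=|\{s:u(s)>x\}|$, where $|\cdot|$ is Lebesgue measure. We represent a law of $\eta$ by the nonincreasing profile with

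$$G(x)=K\gamma\Pr(\eta>x)^m.\tag{11}$$

Its nonzero messages are distributed as in Sec. II, and zero messages have no effect.

Put $\kappa=(K\gamma)^{-1/m}$, $t(s)=\kappa s^{1/m}$ and $V[u]=\int s^{1/m}u\,ds$. A nonincreasing profile has $V=(m/K)\int G^{K/m}dx$, so (7) becomes

$$\mathcal F[u]=\langle E_{\min}\rangle-2\kappa V[u]=\int(1-2t)\,u\,ds-\langle\mathcal L\rangle .\tag{12}$$

We use (12) for all profiles. For fixed points and signs, each energy in (5) is concave in $u$, and so is their minimum. Since $V$ is linear, **$\mathcal F$ is concave**.

At $\Gamma=0$ the functional is $\mathcal F_0[u]=\int(1-2t)u\,ds-\langle|h|\rangle$. This expression is homogeneous of degree one and makes sense for every integrable $u\ge0$. Dropping the bound $u\le1$ gives Model O of Ref. [2]. For all $\Gamma$ we have $\mathcal F\le\mathcal F_0$.

### B. Stationarity and uniqueness

Decreasing rearrangement preserves $\langle E_{\min}\rangle$ and does not increase $V$. Nonincreasing profiles form a compact subset of $L^1$, on which $\mathcal F$ is continuous. Hence a maximizer exists.

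An extra message $x\in[0,1]$ of sign $-1$ raises $E_{\min}$ by

$$\min(2x,\;E_0-E_{\min}+1,\;E_--E_{\min})=2\min(x,\hat\eta).$$

The other sign gives the same law. Let $\phi(x)=\langle\min(x,\hat\eta)\rangle$. If $\tilde u$ differs from $u$ on a set of measure $\delta$, expansion in the number of points in that set gives

$$\mathcal F[\tilde u]-\mathcal F[u]=2\int\big[\phi(\tilde u)-\phi(u)-t(\tilde u-u)\big]ds+O(\delta^2).\tag{13}$$

At a maximizer, therefore, $u(s)$ maximizes $\phi(x)-t(s)x$ for almost every $s$. Since $\phi(x)=\int_0^x\Pr(\hat\eta>y)\,dy$, this condition is equivalent to $G(x)=K\gamma\Pr(\hat\eta>x)^m$. Thus every maximizer is a solution.

Equation (13) also holds for $\mathcal F_0$ and functions bounded by 2, with $h_+$ in place of $\hat\eta$. Given a profile $u$, let $q=\Pr(h>2)$ and raise $u$ to 2 on $(0,\delta)$. If $\delta$ is a small multiple of $q^m$, then $t\le q/2$ on this interval, and the gain is at least $\delta q-O(\delta^2)$. The resulting function $\tilde u$ satisfies

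$$\mathcal F_0[\tilde u]\ge\mathcal F_0[u]+c\Pr(h>2)^K,\qquad c>0.\tag{14}$$

Now let $u,v$ be distinct maximizers. If they are linearly independent, the essential range of $(u,v)$ contains two independent vectors. Some integer combination of these lies in the quadrant $\{x>1,\ y<-1\}$. Hence, with positive probability, $h>1$ for $u$ and $h<-1$ for $v$. On this event the two profiles have different, unique minimizing states. The concavity inequality for $(u+v)/2$ is then strict, which is impossible.

So we may assume $u=\theta v$ with $0\le\theta<1$ and $v\neq0$. Every nonzero solution has essential supremum 1, because $h>2$ has positive probability and gives $\hat\eta=1$. Hence $u=0$. This is a solution only for $\Gamma=0$, and then $F=0$. By homogeneity $\mathcal F_0\le0$ on all bounded nonnegative functions, which contradicts (14) applied to $v$.

The maximizer is therefore unique, and by compactness it is continuous in $\gamma$. Since $F$ is a maximum of affine functions of $\kappa$, it has the continuous derivative $dF/d\kappa=-2V[u]$.

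### C. Selection by random fields

Add the random energies of Result 1 and call the functional $\mathcal F^\zeta$. Equation (13) is unchanged, so a maximizer of $\mathcal F^\zeta$ provides a solution.

Conversely, let $u$ be any perturbed solution. Its minimizing state $\alpha$ is almost surely unique. For any profile $v$, Mecke's formula gives

$$\langle E_{\min}[v]\rangle\le\langle E_\alpha[v]\rangle=\mathrm{const}+\int w_s(v(s))\,ds,$$

with equality at $v=u$. Here $w_s(x)$ is the mean cost of a message of size $x$ in the state that is optimal when that message has size $u(s)$.

The function $w_s$ is concave. As there are no ties, it has the same one-sided derivatives at $u(s)$ as $2\phi$. Thus $u(s)$ maximizes $w_s(x)-2t(s)x$, and $\mathcal F^\zeta[v]\le\mathcal F^\zeta[u]$. Every perturbed solution is therefore a maximizer of $\mathcal F^\zeta$. The bound $|\mathcal F^\zeta-\mathcal F|\le\zeta$, compactness and uniqueness complete the proof of Result 1.

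## IV. The scale-invariant solution

From here on, $c$ and $C$ are positive constants that depend only on $K$ unless stated otherwise.

### A. Existence and regularity

Let $\mathcal C$ be the class of convex nonincreasing functions $u\ge0$ on $(0,\infty)$ with $V[u]<\infty$. For the moment the Poisson process lives on $(0,\infty)$. The characteristic function of $h$ is $e^{-\psi}$, where $\psi(\omega)=\int(1-\cos\omega u)\,ds$. Define

$$W[u]=\frac2\pi\int_0^\infty\big(\psi-1+e^{-\psi}\big)\frac{d\omega}{\omega^2}.\tag{15}$$

For integrable $u$ this equals $\int u\,ds-\langle|h|\rangle$, so $W-2\kappa V$ extends $\mathcal F_0$ to $\mathcal C$.

If $V[u]\le1$, then $u\le Cs^{-K/m}$ and $\psi\le C\omega^{m/K}$. Since $1/2<m/K<1$, the integrand of (15) has an integrable majorant. By Helly's theorem, dominated convergence and Fatou's lemma, the ratio $W/V$ attains a finite positive maximum on $\mathcal C\setminus\{0\}$. Fix a maximizer $u_*$, call the maximum $2\kappa_c$, and define $\gamma_c$ by $\kappa_c=(K\gamma_c)^{-1/m}$. In the rest of this section $\gamma=\gamma_c$.

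Let $h_*$ be the field of $u_*$, and let $p_*(x)=\Pr(h_*>x)$. Convexity of $u_*$ is equivalent to convexity of its $G$. Hence the Lévy measure $\nu$ of $h_*$ has a symmetric density that is nonincreasing in $|x|$. Symmetric unimodal laws are closed under convolution (Wintner's theorem [13]), mixtures and weak limits. Capping the density of $\nu$ and passing to the limit shows that $h_*$ is unimodal. Equivalently, $p_*$ is convex on $(0,\infty)$.

Let $\tilde u$ be the nonincreasing function with $G=K\gamma_cp_*^m$. It is convex and has bounded support. It is integrable, because the bound on $\psi$ gives $p_*\le Cx^{-m/K}$ and $m^2>K$. So $\tilde u\in\mathcal C$.

The integrand of (15) is convex in $\psi$, and for $x,y\ge0$

$$\min(x,y)=\frac2\pi\int_0^\infty(1-\cos\omega x)(1-\cos\omega y)\frac{d\omega}{\omega^2}.$$

With $\phi(x)=\int_0^xp_*$, the tangent inequality therefore reads

$$0\ge\mathcal F_0[\tilde u]-\mathcal F_0[u_*]\ge2\int\big[\phi(\tilde u)-\phi(u_*)-t(\tilde u-u_*)\big]ds .$$

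For almost every $s$, $\tilde u(s)$ is the unique maximizer of $\phi(x)-t(s)x$. Hence $u_*=\tilde u$, and $u_*$ solves Model O.

In particular $u_*$ is integrable and is positive exactly on an interval $A=(0,s_*)$, with $s_*<K\gamma_c$. Since $\nu$ has no atoms, almost surely $h_*=0$ only when $A$ contains no point. Thus

$$p_*(u_*(s))=t(s)\quad(s\in A),\qquad 1-2t(s_*)=e^{-s_*}.\tag{16}$$

Suppose a function $u\ge0$ vanishes to the left of $s_1$ and is nonincreasing to the right of it. Averaging over all signs except that of the first point after $s_1$ gives

$$\langle|h|\rangle\ge\int_{s_1}^\infty e^{-(s-s_1)}u\,ds.\tag{17}$$

Consequently $0=\mathcal F_0[u_*]\le\int_A(1-e^{-s}-2t)u_*\,ds$. The function $(1-e^{-s})s^{-1/m}$ has positive derivative up to some $s_0$ and negative derivative beyond it. By (16) it equals $2\kappa_c$ at $s_*$. If $s_*\le s_0$, the last integrand would be negative throughout $A$. So $s_*>s_0$. Fixing $D=2K\gamma_c$, we obtain

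$$b:=\frac{e^{-s_*}}{2t'(s_*)}<1,\qquad 2t(s)-1+e^{-s}\ge c(s-s_*)\quad(s_*\le s\le D).\tag{18}$$

We also need

$$Q(x):=\Pr(0<|h_*|\le x)\le Cx.\tag{19}$$

By unimodality, (16) and concavity of $t$, every interval of length $2x$ has $\nu$-mass at most $\nu[-x,x]\le be^{s_*}Q(x)$. Split $\nu$ into a part with bounded density and a part of mass at most $\delta$. Away from zero, the law of $h_*$ is $e^{-s_*}\sum_{n\ge1}\nu^{*n}/n!$. The terms containing the first part have bounded total density, so $Q(x)\le C_\delta x+be^\delta Q(x)$. Choosing $be^\delta<1$ proves (19).

### B. Exact decomposition at threshold

Call the points in $A$ *strong* and those in $A'=(s_*,D)$ *weak*. A subscript $w$ marks a quantity computed from weak points only. In particular $G_w(x)=|\{s\in A':u>x\}|$.

Let $\sigma=\operatorname{sgn}h_*$, computed from the same points and signs as the field $h$ of an arbitrary profile $u$. Mecke's formula and (16) give

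$$\langle\sigma h\rangle=\int_Au(s)\Pr\big(|h_*|<u_*(s)\big)\,ds=\int_A(1-2t)\,u\,ds .$$

The functional at $\gamma_c$ is therefore $\mathcal F^c=S-R$, where

$$S[u]=\int_{A'}(1-2t)u\,ds-e^{-s_*}\langle\mathcal L_w\rangle,\qquad R[u]=\langle\mathcal L-\sigma h;\ \sigma\ne0\rangle\ge0.\tag{20}$$

Let $S_0$ denote $S$ at $\Gamma=0$. Rearranging $u$ within $A'$ and using (17) and (18), we find

$$S[u]\le S_0[u]\le-c\int G_w(x)^2dx.\tag{21}$$

In particular $\mathcal F_0\le0$ for $\gamma\le\gamma_c$, on all profiles and hence on all bounded nonnegative functions. For $\gamma>\gamma_c$ we have $\mathcal F_0[u_*]>0$, and a truncated and rescaled $u_*$ gives $F(\gamma,0)>0$. This proves the first assertion of Result 2.

## V. The critical region

### A. Upper bound on the width

Let $|\epsilon|$ and $\Gamma$ be small, with $y=\epsilon_++\Gamma>0$. Let $u$ be the maximizer, $U=\int u\,ds>0$ and $p(x)=\Pr(\eta>x)$.

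The triangle inequality and configurations with one point give $e^{-D}U\le\Delta\le U$. The empty configuration has $\hat\eta=\Gamma/2$, so $U\ge c\Gamma$. Hence (4) gives $\int p\,dx\le CU$, while $U=K\gamma\int p^m dx$.

For a small constant $p_0$, the region where $p<p_0$ thus contributes at most $U/2$ to the last expression. So $p\ge p_0$ on an initial interval of length $\asymp U$. Its midpoint $x_0\le1/2$ satisfies

$$p(x_0)\ge p_0,\qquad x_0\asymp U\asymp V[u]\asymp\Delta .\tag{22}$$

Part 2 of the Appendix deduces from (22) that

$$\Pr(h>2)\ge\exp[-C\mu(1/x_0)/x_0].\tag{23}$$

On the other hand $\mathcal F_0[u]\ge\mathcal F[u]\ge\mathcal F[0]=-\Gamma$. By Sec. IV B, the function $\tilde u$ in (14) has $\mathcal F_0[\tilde u]\le C\epsilon_+$. Therefore $\Pr(h>2)^K\le Cy$, and $\mu(1/x_0)/x_0\ge c\ln(1/y)$. Either $x_0<y$ or $\mu(1/x_0)\le\mu(1/y)$, and in both cases

$$\Delta\le C\,\ell(\epsilon_++\Gamma).\tag{24}$$

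### B. Interaction of weak and strong messages

In this subsection $t$ is evaluated at $\gamma_c$. Let $v$ be a nonincreasing maximizer of $S$ on $A'$, which exists as in Sec. III B. Define

$$g[u]=S[v]-\mathcal F^c[u]=(S[v]-S[u])+R[u].$$

Both terms are nonnegative. We bound $g$ from above on a trial profile and from below on all profiles. For $\Gamma=0$ we have $v=0$ and $S[v]=0$, and the estimates involving $\Gamma$ are trivial.

*Size of the weak messages.* By (21),

$$S[u]\ge-C\Gamma\quad\text{implies}\quad G_w(x)\le C'(\Gamma/x)^{1/2}.\tag{25}$$

This applies to $v$, since $S[v]\ge S[0]\ge-\Gamma$. By (16) we may also write

$$S[u]=e^{-s_*}\langle E_{\min,w}\rangle-2\int_{A'}\big(t(s)-t(s_*)\big)u\,ds.\tag{26}$$

The argument following (13), together with (4), shows that for $v$ and $x\ge\Gamma$

$$t\big(s_*+G_w(x)\big)-t(s_*)\le e^{-s_*}\Pr(\hat\eta_w>x)\le\tfrac12e^{-s_*}\Pr(|h_w|>x).$$

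For $x\ge C\Gamma$ with $C$ large, (25) makes $G_w(x)$ small. Linearizing the left side gives $G_w(x)\le b'\Pr(|h_w|>x)$, with $b'=(1+b)/2<1$. Hence $\langle h_w^2\rangle=\int2xG_w\,dx\le C\Gamma^2+b'\langle h_w^2\rangle$, so that

$$\langle h_w^2\rangle=\int_{A'}v^2ds\le C\Gamma^2.\tag{27}$$

*Trial profile.* For $0<L\le1$, let $u_L=\min(1,Lu_*)$ on $A$ and $u_L=v$ on $A'$. Then $cL\le V[u_L]\le C(L+\Gamma)$ and $g[u_L]=R[u_L]$.

In $R$, bound $\mathcal L$ by $\max(|h|,\Gamma)$ and replace $h$ by $Lh_*+h_w$. The replacement costs at most $2\tau(L)$, where $\tau(L)=\int(Lu_*-1)_+ds$. The new integrand vanishes if $L|h_*|\ge\Gamma+|h_w|$, and is otherwise at most $2(\Gamma+|h_w|)$. Since $h_*$ and $h_w$ are independent, (19) and (27) give

$$g[u_L]\le C\Gamma^2/L+2\tau(L).\tag{28}$$

Part 1 of the Appendix provides $c_0>0$ such that, for small $y$,

$$\tau(L)\le y^3\qquad\text{whenever }L\le c_0\ell(y).\tag{29}$$

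*Lower bound.* Use in (26) the profile equal to $\Gamma/2$ on $(s_*,s_*+\delta)$ and zero elsewhere. One or more points in this interval raise $E_{\min,w}$ from $-\Gamma$ to at least 0. For a small fixed $\delta$ this gives $S[v]\ge S[0]+2c_1\Gamma$, with $c_1>0$. For any profile, $S_0\le0$ implies

$$S[u]-S[0]\le\langle\min(\Gamma,\bar h_w+|h_w|)\rangle\le\int_{A'}\min(\Gamma,2u)\,ds .$$

Thus $g[u]\le c_1\Gamma$ forces $G_w(2c_2\Gamma)\ge c$ for a small constant $c_2$.

Consider configurations of exactly three points. Two are strong, have opposite signs, and carry messages differing by at most $c_2\Gamma$. The third is weak, has sign $-\sigma$, and carries a message above $2c_2\Gamma$. Then $\mathcal L-\sigma h\ge2c_2\Gamma$. So whenever $g[u]\le c_1\Gamma$,

$$g[u]\ge c\,\Gamma\,\big|\{(s_1,s_2)\in A^2:|u(s_1)-u(s_2)|\le c_2\Gamma\}\big| .\tag{30}$$

With $U=\int u\,ds$, we have $u\le2U/s_*$ on at least half of $A$. Divide this range into bins of width $c_2\Gamma$ and apply the Cauchy–Schwarz inequality. The result, which is trivial if $g[u]>c_1\Gamma$, is

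$$g[u]\ge c\,\Gamma^2/(U+\Gamma).\tag{31}$$

### C. Scaling laws

For general $\gamma$,

$$\mathcal F[u]-S[v]=2(\kappa_c-\kappa)V[u]-g[u],$$

and $\kappa_c-\kappa$ has the sign and order of $\epsilon$. We compare the maximizer $u$ with $u_L$.

For $\epsilon>0$, take $L=c_0\ell(\epsilon+\Gamma)$. Equations (22), (28), (29) and (31) give

$$C\epsilon\Delta-c\,\Gamma^2/\Delta\ \ge\ F-S[v]\ \ge\ c\,\epsilon L-C\Gamma^2/L .$$

This is impossible if $\Delta/L$ is below a small constant. Together with (24), it proves both parts of (9).

For $\epsilon\le0$ and $\Gamma>0$, take $L=\min(\Gamma|\epsilon|^{-1/2},c_0\ell(\Gamma))$. Then $L\ge\Gamma$ and $|\epsilon|L\le\Gamma^2/L$, so

$$|\epsilon|\Delta+g[u]\le C\Gamma^2/L.\tag{32}$$

With (31) this gives $\Delta\ge cL$. The bound $\Delta\le CL$ follows from (32) if $L=\Gamma|\epsilon|^{-1/2}$, and from (24) otherwise. This proves (10) and completes Result 2.

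## VI. The unlocking transition

Let $1/\Gamma$ be an integer. If all messages are multiples of $\Gamma/2$, the energies (5) are multiples of $\Gamma$. By (6), the recursion then preserves locked laws.

For $Km\gamma\le1$, the branching process obtained by iterating the recursion is almost surely finite. Every solution is then computed from finite trees and is locked.

### A. Instability of locked solutions near threshold

Suppose the maximizer $u$ is locked along a sequence with $\epsilon\le0$ and $(\epsilon,\Gamma)\to0$. We derive a contradiction, which proves the existence of $\epsilon_1$.

Take $L$ as in (32). Then $X=L/\Gamma\to\infty$, $g[u]\le C\Gamma/X$, and $U\le CL\to0$. Let $I_j$ be the interval on which $u=j\Gamma/2$, and call $j$ its *level*. Equations (30) and (25) give

$$\sum_j|I_j\cap A|^2\le C/X,\qquad G_w(x\Gamma/2)\le Cx^{-1/2}.\tag{33}$$

By Cauchy–Schwarz, the first bound has two consequences.

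(a) Positions $s_1,s_2\in A$ with levels $j_1,j_2$ satisfy $|s_1-s_2|^2\le C(|j_1-j_2|+1)/X$.

(b) Given everything except the independent uniform positions of two strong points, the probability of a *tie*, $h=0$, is at most $C/X$.

Fix a small $\delta>0$. Choose a Lipschitz function $0\le\chi\le1$ that equals 1 on $[2\delta,s_*-2\delta]$ and vanishes outside $[\delta,s_*-\delta]$. Give level $j$ the weight $\chi_j=\inf_{I_j}\chi$, and call it *active* if $\chi_j>0$.

By (a), an active level exceeds every weak level by at least $c_\delta X$. It also satisfies $j\Gamma/2\le U/\delta$. So eventually active messages lie strictly between $\Gamma$ and $1/2$. By (4) and (11), $t$ increases across an active interval by exactly $p_j=\Pr(h=j\Gamma/2)$.

We tilt each step of the profile. Let $f=\chi_j(1-2r)$ on $I_j$, where $r\in(0,1)$ is the relative position in $I_j$, and differentiate $\mathcal F[u+\theta f]$ at $\theta=0^+$.

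The active intervals shrink uniformly, and $p_j\le C_\delta|I_j|$ on them. The linear term of (12) therefore contributes

$$\int(1-2t)f\,ds=\frac13\sum_j\chi_j|I_j|p_j+o(1/X)=\frac13\Big\langle\sum_k\chi_{j_k};\ h=0\Big\rangle+o(1/X).$$

Here $j_k$ is the level of $s_k$, and the last step is Mecke's formula.

If an active point is present, then $\bar h>\Gamma$ and $\mathcal L=|h|$. Otherwise $\mathcal L$ does not change. Given the levels and signs, the derivative of $h$ is $\sum_k\chi_{j_k}\xi_k$, with independent $\xi_k$ uniform on $[-1,1]$. It has mean zero, so only ties contribute. Thus

$$\frac{d\mathcal F}{d\theta}\Big|_{0^+}=\langle Z;\ h=0\rangle+o(1/X),\qquad Z=\frac13\sum_k\chi_{j_k}-\Big\langle\Big|\sum_k\chi_{j_k}\xi_k\Big|\Big\rangle_\xi .\tag{34}$$

We split this average by the number $n$ of strong points. Note that $|Z|\le n$.

*One strong point.* Only an active point matters. In a tie, the weak levels other than the largest must sum to at least $c_\delta X$. If there are $n'$ weak points, two of them then have level at least $c_\delta X/n'$. By (33) this has probability at most $C_\delta n'^3/X$. The strong point must also have one prescribed level, which has probability $O(X^{-1/2})$. The contribution is $o(1/X)$.

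*Two strong points.* Since $\langle|\xi_1+\xi_2|\rangle=2/3$, we have $|Z|\le C|\chi_{j_1}-\chi_{j_2}|$. In a tie, $|j_1-j_2|\le2|h_w|/\Gamma$. By (33) the right side is at most $X^{1/2}$ with probability $1-o(1)$, and in that case (a) gives $Z=o(1)$. Applying (b) for each configuration of weak points, we again obtain $o(1/X)$.

*Three or more strong points, not all of weight 1.* The positions in $A$ with weight below 1 eventually have measure at most $5\delta$. Applying (b) to two other points bounds the contribution below by $-C\delta/X$.

*Three or more strong points, all of weight 1.* Here $Z\ge n/3-\sqrt{n/3}\ge0$, and $Z>1/6$ for $n=4$. The positions of weight 1 with $u\le4U/s_*$ have measure at least $s_*/2$, and their levels are at most $CX$. Take four points in this set and no others, with signs $+,+,-,-$. By Cauchy–Schwarz, $j_1+j_2=j_3+j_4$ with probability at least $c/X$.

The constants in the last two cases do not depend on $\delta$. The derivative (34) is therefore at least $(c-C\delta-o(1))/X$. For small $\delta$ this is positive, which contradicts maximality.

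### B. Singularity of the free energy

Fix $\Gamma$, with $1/\Gamma$ a large integer. Constants may now depend on $\Gamma$. Let $\gamma_u$ be the supremum of those $\gamma$ for which the maximizer is locked on all of $(0,\gamma]$. Then $1/(Km)\le\gamma_u\le\gamma_c-\epsilon_1$. By continuity, the maximizer $u$ at $\gamma_u$ is locked.

Nonincreasing locked profiles form a polytope, with coordinates $G_j=|\{u\ge j\Gamma/2\}|$ for $1\le j\le2/\Gamma$. Let $F_{\rm lock}(\gamma)$ be the maximum of $\mathcal F$ on it. In the interior, $\mathcal F$ is analytic in these coordinates and in $\gamma$. Indeed, the Poisson series for $\langle E_{\min}\rangle$ is entire, and $V$ is a multiple of $\sum_jG_j^{K/m}$.

The profile $u$ is interior because every level occurs. The empty configuration produces level 1. Two or more messages of level 1 give $\bar h\ge\Gamma$ and $\hat\eta=\min(1,h_+)$, and so produce all other levels.

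Let $\tilde u$ be a nearby point of the polytope, at distance $\delta=\max_j|\tilde G_j-G_j|$. On some interval of length $\delta$, one of the two profiles has level $j$ and the other has level $j-1$. Place two points of sign $+$ there. Where both profiles have level 1, place two points of sign $+$ and $2j+1$ of sign $-$. With no other points, this event has probability at least $c\delta^2$.

On this event the two fields are $\pm\Gamma/2$, and $\bar h\ge\Gamma$ for both profiles. Their minimizing states are unique and opposite, with energy gaps of at least $\Gamma$. Hence

$$\mathcal F[u]\ge\mathcal F\Big[\frac{u+\tilde u}2\Big]\ge\frac{\mathcal F[u]+\mathcal F[\tilde u]}2+c\delta^2 .$$

So the Hessian of $\mathcal F$ on the polytope is negative definite at $u$. For $\gamma$ near $\gamma_u$, all maximizers on the polytope lie near $u$, by compactness and uniqueness. The analytic implicit function theorem then shows that $F_{\rm lock}$ is analytic near $\gamma_u$.

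To the left of $\gamma_u$ we have $F=F_{\rm lock}$. At points arbitrarily close on the right the unique maximizer is not locked, so $F>F_{\rm lock}$ there. Thus $F$ is not analytic at $\gamma_u$, which proves Result 3.

## VII. Conclusion

At zero temperature the clause term of the RS free energy is linear in the quantile function, and the spin term is concave. This excludes a first-order transition in $\gamma$ for every $K\ge3$ and $0\le\Gamma\le1/2$. At positive temperature the clause term is no longer linear, which is consistent with the first-order line found numerically in Ref. [2].

The classical transition is continuous, as predicted there, and its slowly varying factor is of order $(K-1)^{\log^*}$. The transverse field rounds this transition over a width of order $\Gamma^2/\ell(\Gamma)^2$.

For large integer $1/\Gamma$, the free energy has a singularity that stays away from $\gamma_c$ as $\Gamma\to0$. A locked solution exists at every $\gamma$ by Brouwer's theorem, so the quantum equations have more than one solution just below $\gamma_c$. Exact iteration from the noninteracting state remains locked and cannot reach the maximizer there. This matters for numerical work, since the field values used in Ref. [2] all have integer reciprocals.

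We have not determined the type of the singularity at $\gamma_u$, treated unlocking for other values of $\Gamma$, or decided whether $F$ is analytic near $\gamma_c$ for $\Gamma>0$. Nor do we control the approximations that lead from (1) to (3). Whether unlocking survives the neglected corrections in $\Gamma$, or replica symmetry breaking, remains open.

## Appendix: Tails of the field distribution

### 1. Upper bound

Let $M_T(\theta)=\langle e^{\theta\min(|h_*|,T)}\rangle$ and $M=M_\infty$. Bounding $\min(|h_*|,T)$ by $\sum_k\min(u_*(s_k),T)$ gives the first of the relations

$$\ln M_T(\theta)\le K\gamma_c\int_0^T\theta e^{\theta x}p_*^m\,dx,\qquad M_T(\theta)-1=2\int_0^T\theta e^{\theta x}p_*\,dx.\tag{A1}$$

Choose $x_1$ with $K\gamma_cp_*(x_1)^{m-1}\le1/2$, and then $\theta_0>0$ with $K\gamma_c(e^{\theta_0x_1}-1)\le1/4$. For $\theta\le\theta_0$, (A1) gives $\ln M_T\le M_T/4$, which excludes $M_T=2$. For finite $T$, $M_T$ is continuous in $\theta$ and $M_T(0)=1$. Letting $T\to\infty$ gives $M(\theta_0)\le2$.

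Now apply (A1) at $m\theta$, and use $p_*(x)\le M(\theta)e^{-\theta x}$ in $m-1$ of the factors. We obtain, with $C\ge1$,

$$\ln M(m\theta)\le CM(\theta)^m.\tag{A2}$$

Multiplying $\theta$ by $m$ thus costs one exponentiation, which is the origin of $\log^*$.

The numbers $Y_n=2mC\,M(m^n\theta_0)^m$ satisfy $Y_{n+1}\le Y_ne^{Y_n/2}\le e^{Y_n}$. So there is a constant $n_0$ such that $M(m^n\theta_0)\le x$ for large $x$ and $n=\log^*x-n_0$. Markov's inequality gives

$$p_*(x)\le e^{-cx\mu(x)}\qquad\text{for large }x.\tag{A3}$$

Hence $\tau(L)=LK\gamma_c\int_{1/L}^\infty p_*^m\,dx\le\exp[-c\mu(1/L)/L]$ for small $L$.

For $L=c_0\ell(y)$ and small $y$ we have $1/L\ge\ln\ln(1/y)$, so $\mu(1/L)\ge\mu(1/y)/m^2$. Thus $\tau(L)\le y^{c/(c_0m^2)}$. Since $\tau$ is nondecreasing, a small $c_0$ gives (29).

### 2. Lower bound

Suppose a solution has $\Pr(\eta\ge x)\ge e^{-a}$, with $a\ge1$. By (11), the set $\{u\ge x\}$ has measure at least $K\gamma e^{-ma}$. Placing $n$ points of sign $+$ in it, and no others, gives

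$$\Pr(h\ge nx)\ge e^{-D}\frac{(K\gamma e^{-ma}/2)^n}{n!}\ge\exp\big[-nma(1+C_1a^{-1/2})\big]\tag{A4}$$

for $1\le n\le7\lceil e^{\sqrt a}\rceil$.

Start from $x_0$ in (22) and a constant $a_0\ge64$ with $e^{-a_0}\le p_0$. Define

$$n_i=\lceil e^{\sqrt{a_i}}\rceil,\qquad x_{i+1}=n_ix_i,\qquad a_{i+1}=n_ima_i(1+C_1a_i^{-1/2}).$$

Let $j$ be the last index with $x_j\le1/2$. By (4) and (A4), $\Pr(\eta\ge x_i)\ge e^{-a_i}$ for all $i\le j$.

The numbers $b_i=\sqrt{a_i}/4$ satisfy $b_0\ge2$ and $b_{i+1}\ge e^{2b_i}/4\ge e^{b_i}$. Hence $\prod_i(1+C_1a_i^{-1/2})$ converges, and $a_j/x_j\le Cm^j/x_0$. If $j\ge1$, then $e^{b_{j-1}}\le n_{j-1}\le1/x_0$, so $j\le\log^*(1/x_0)$.

Finally apply (A4) at $x_j$, with $n=\lceil3/x_j\rceil\le7n_j$. This gives $\Pr(h\ge3)\ge\exp(-Ca_j/x_j)$, which proves (23).
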